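\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[hypertexnames=false]{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\T}{\top}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Nf}{N_{\mathrm f}}
\makeatletter
\newcommand{\tagsleft}{\tagsleft@true}
\makeatother

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of the Bias Bound for\\[2pt] Light Schr\"odinger Bridge Filters}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript

\vspace{0.5cm}
\textbf{Abstract}

\vspace{0.2cm}
\begin{minipage}{0.9\textwidth}
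In this article we revisit the light filter of Beh, Del Moral and Jasra, which replaces resampling by moves along fitted Schr\"odinger bridges. Their theorem bounds its bias by the relative entropy errors of the fits. Its proof combines data processing and Pinsker's inequality with a contraction estimate for Feynman--Kac semigroups. We give a self-contained proof of half a page that uses none of these: it integrates one scalar inequality against the future weight of a particle. The argument needs no uniform lower bound on the weights, and it replaces the weight ratio of the original bound by its square root, which is the best possible power in general. We also shorten the proof that the fits at consecutive discretization levels stay close in the linear Gaussian model, and remove its conditions on the size and freshness of the fitting cloud.
\end{minipage}
\end{center}

\section{Introduction}

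A filter tracks a hidden random state through its conditional law given the data. When the data are exact values of a function of the state, this law lives on a manifold that changes with each observation. The light filter of Beh, Del Moral and Jasra \citep{bdj} carries equally weighted particles from one manifold to the next with light Schr\"odinger bridges \citep{korotin}. These bridges are fitted, so that each step makes an error, and one needs to know how much of this error reaches the final estimate.

We begin with the exact filter and its fitted version. We then recall the bound to be proved, discuss earlier work, and list our contributions.

\subsection{The filter on changing manifolds}

The hidden state starts from a law $\pi_0$ on $\M_0:=\R^d$ and has transition densities $f_n(x\,|\,x')$. The $n$-th observation confines it to a manifold $\M_n$ with reference measure $\lambda_{\M_n}$. Put
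\[
  Q_n(x',dx):=f_n(x\,|\,x')\,\lambda_{\M_n}(dx),\qquad w_n:=Q_n(1),\qquad \Phi_n(\rho):=\frac{\rho Q_n}{\rho(w_n)} .
\]
The filter is given by $\pi_n=\Phi_n(\pi_{n-1})$. For $p\le n$, let
\[
  Q_{p,n}:=Q_{p+1}\cdots Q_n,\qquad G_{p,n}:=Q_{p,n}(1),\qquad P_{p,n}(x,dy):=\frac{Q_{p,n}(x,dy)}{G_{p,n}(x)},
\]
with $Q_{n,n}:=\mathrm{Id}$. Thus $\pi_n$ is $\pi_0Q_{0,n}$ normalized, and $G_{p,n}(x)$ is the future weight of a particle located at $x\in\M_p$.

We use the notation $\osc(\varphi):=\sup\varphi-\inf\varphi$ and, for a Markov kernel $P$, the Dobrushin coefficient $\mathrm D(P):=\sup_{x,x',A}|P(x,A)-P(x',A)|$. Integrating over the level sets $A=\{\varphi>s\}$ gives
\begin{equation}\label{eq:osc}
  \osc(P\varphi)\le\osc(\varphi)\,\mathrm D(P).
\end{equation}

\subsection{The light filter}

At time $n$, the light filter applies a fitted Markov kernel $P_{\theta_n}$ from $\M_{n-1}$ to $\M_n$. With the fits held fixed, its laws are $\widehat\pi_0:=\pi_0$ and $\widehat\pi_n:=\widehat\pi_{n-1}P_{\theta_n}$. The target of the fit is the Schr\"odinger bridge $P_n^\ast$, a coupling of $\widehat\pi_{n-1}$ and $\Phi_n(\widehat\pi_{n-1})$, and the error of the fit is
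\[
  \delta_n:=\KL\big(P_n^\ast\,\big\|\,\widehat\pi_{n-1}\otimes P_{\theta_n}\big),
\]
where $(\rho\otimes P)(dx',dx):=\rho(dx')P(x',dx)$. Of the bridge we only use its second marginal. The geometry plays no role in Section~\ref{sec:bias}, where the $Q_n$ may be nonnegative kernels between arbitrary measurable spaces.

\subsection{Objective}

The two assumptions of \citep[\S4.1]{bdj} are the following.
\begingroup\tagsleft
\begin{align}
  &0<\widehat\pi_{n-1}(w_n)<\infty,\quad P_n^\ast\text{ exists},\quad \delta_n<\infty, && n\ge1,\label{F}\tag{F}\\
  &0<\inf_{\M_{n-1}}w_n\le\sup_{\M_{n-1}}w_n<\infty, && n\ge2.\label{W}\tag{W}
\end{align}\endgroup
Under them, \citep[Thm.~4.2]{bdj} states that, for $n\ge1$ and $\varphi$ bounded and measurable,
\begin{equation}\label{eq:target}
  \big|\widehat\pi_n(\varphi)-\pi_n(\varphi)\big|\le\osc(\varphi)\sum_{p=1}^n g_{p,n}\,\mathrm D(P_{p,n})\Big(\frac{\delta_p}{2}\Big)^{1/2},
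  \qquad g_{p,n}:=\frac{\sup_{\M_p}G_{p,n}}{\inf_{\M_p}G_{p,n}} .
\end{equation}
Our aim is to derive \eqref{eq:target} directly from the definitions.

\subsection{Related work}

The proof of \eqref{eq:target} in \citep{bdj}, the only one that we know of, converts each $\delta_p$ into a total variation error and propagates it with a Lipschitz estimate for $\Phi_n\circ\cdots\circ\Phi_{p+1}$. Splitting the global error into propagated local errors is classical \citep[Ch.~7]{delmoral}, and we keep this step in scalar form; see \citep{gerber} for recent time-uniform results. Relative entropy errors of fitted bridges are also used for noisy observations \citep{zhao} and for static inverse problems \citep{bdj2}. The stability of Markov kernels, Feynman--Kac semigroups and Bayes' formula, including in relative entropy, is studied in \citep{dlm,dm,sprungk} and \citep[\S4.3]{delmoral}.

Our argument merges two known ideas. One is the derivation of Pinsker's inequality from convex duality and Hoeffding's lemma \citep{hoeffding}, as in \citep[Ch.~4]{blm}. The other is the observation behind the Holley--Stroock perturbation principle \citep{holley}, \citep[\S3.3]{chafai}: relative entropy is the integral of a nonnegative function, so that a bounded weight can be pulled out of it. We claim neither idea as new. The point is that, used together, they prove \eqref{eq:target} in a single computation.

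\subsection{Contributions and structure}

We obtain two results.
\begin{itemize}
  \item We prove \eqref{eq:target}, with $g_{p,n}^{1/2}$ in place of $g_{p,n}$, from one scalar inequality (Section~\ref{sec:bias}).
  \item We give a shorter, pathwise proof of the bound on the gap between consecutive levels in the linear Gaussian model \citep[Prop.~4.4]{bdj}, under weaker assumptions (Section~\ref{sec:var} and Appendix~\ref{app:proof}).
\end{itemize}
The two parts are independent, and neither invokes a lemma of \citep{bdj}. Section~\ref{sec:disc} discusses their limits.

\section{Bias Analysis}\label{sec:bias}

The future weight $G_{p,n}$ enters the proof as a factor in an integral, and only has to be bounded above. We therefore weaken \eqref{W} to
\begingroup\tagsleft
\begin{align}\label{Wp}\tag{W$'$}
  w_n\text{ is positive and bounded on }\M_{n-1},\qquad n\ge2 .
\end{align}\endgroup
Under \eqref{F} and \eqref{Wp}, the measures $\widehat\pi_pQ_{p,n}$, $0\le p\le n$, are finite and nonzero. For $1\le p\le n$, the function $G_{p,n}$ is positive and bounded on $\M_p$, and we set
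\[
  \widehat g_{p,n}:=\frac{\sup_{\M_p}G_{p,n}}{\Phi_p(\widehat\pi_{p-1})(G_{p,n})}\in[1,\infty[ .
\]
The scalar inequality is that of Young: for $r\ge0$ and $h\in\R$,
\begin{equation}\label{eq:young}
  rh\le(r\log r-r+1)+(e^h-1).
\end{equation}
It is clear for $r=0$, and for $r>0$ it is $1+x\le e^x$ at $x=h-\log r$. Taking $h=0$ shows that the first bracket is nonnegative.

\begin{theorem}\label{theo:bias}
Assume \eqref{F} and \eqref{Wp}. Let $n\ge1$ and let $\varphi$ be bounded and measurable. Then
\begin{equation}\label{eq:main}
  \big|\widehat\pi_n(\varphi)-\pi_n(\varphi)\big|\le\osc(\varphi)\sum_{p=1}^n\mathrm D(P_{p,n})\Big(\frac{\widehat g_{p,n}\,\delta_p}{2}\Big)^{1/2}.
\end{equation}
Under \eqref{W} we have $\widehat g_{p,n}^{\,1/2}\le g_{p,n}^{1/2}\le g_{p,n}$, so that \eqref{eq:target} follows.
\end{theorem}

\begin{proof}
The numbers $m_p:=\widehat\pi_pQ_{p,n}(\varphi)/\widehat\pi_pQ_{p,n}(1)$ run from $m_0=\pi_n(\varphi)$ to $m_n=\widehat\pi_n(\varphi)$. It is therefore enough to fix $1\le p\le n$ and to bound $|m_{p-1}-m_p|$ by the $p$-th term of \eqref{eq:main}.

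Let $\mu:=P_p^\ast$, $\nu:=\widehat\pi_{p-1}\otimes P_{\theta_p}$ and $r:=d\mu/d\nu$, so that $\delta_p=\nu(r\log r-r+1)$. Regard $G:=G_{p,n}$ and $u:=P_{p,n}\varphi$ as functions of the second coordinate. We have $Gu=Q_{p,n}\varphi$, and the second marginals of $\mu$ and $\nu$ are proportional to $\widehat\pi_{p-1}Q_p$ and $\widehat\pi_p$. Hence
\[
  \mu(Gu)=m_{p-1}\,\mu(G),\qquad \nu(Gu)=m_p\,\nu(G).
\]
By \eqref{eq:osc}, $u$ takes its values in an interval of length $\omega:=\osc(\varphi)\mathrm D(P_{p,n})$. We may suppose that $\omega>0$, since otherwise $m_{p-1}=m_p$.

The function $t\mapsto\log\nu(Ge^{t(u-m_p)})$ has derivative zero at $t=0$. Its second derivative is the variance of $u$ under the probability proportional to $Ge^{tu}\nu$, which is at most $\omega^2/4$. By Taylor's formula, for any $t\in\R$,
\[
  h:=t(u-m_p)-t^2\omega^2/8\qquad\text{satisfies}\qquad\nu\big(G(e^h-1)\big)\le0 .
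\]
Now multiply \eqref{eq:young} by $G$ and integrate against $\nu$:
\begin{equation}\label{eq:key}
  \mu(G)\Big\{t(m_{p-1}-m_p)-\frac{t^2\omega^2}{8}\Big\}=\nu(Grh)\le\nu\big(G(r\log r-r+1)\big)\le\delta_p\sup_{\M_p}G .
\end{equation}
The choice $t=4(m_{p-1}-m_p)/\omega^2$ gives $(m_{p-1}-m_p)^2\le\omega^2\,\widehat g_{p,n}\,\delta_p/2$, as required.
\end{proof}

Three comments relate the theorem to its original form.

\paragraph{What has been removed.} After telescoping, \citep[\S4.1 and App.~D.1]{bdj} passes from pairs to marginals by data processing, from entropy to total variation by Pinsker's inequality, and through the reweighting $\rho\mapsto G\rho/\rho(G)$ by a separate Lipschitz estimate. The line \eqref{eq:key} replaces these three steps. For $G=1$, the last paragraph of the proof is the usual proof of Pinsker's inequality, which is itself the case $n=1$ of the theorem on general spaces. The reweighting at all later times thus costs only the last inequality in \eqref{eq:key}.

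\paragraph{The square root.} On general state spaces, no smaller power of $g_{p,n}$ is possible. Let $n=2$, let $\M_0$ be a point, $\M_1=\M_2=\{0,1\}$ and $\varphi(x)=x$. For $g\ge1$, let $Q_2(x,\cdot)$ be the point mass $g^x$ at $x$, so that $g_{1,2}=g$ and $\mathrm D(P_{1,2})=1$. Let $\widehat\pi_1$ and $\pi_1$ give the masses $1/(1+g)$ and $1/(1+g)+\varepsilon$ to the point $1$, and let the second fit be exact. The map $\Phi_2$ sends the mass $s$ at this point to $gs/(1-s+gs)$. As $\varepsilon\downarrow0$, therefore,
\[
  \big|\widehat\pi_2(\varphi)-\pi_2(\varphi)\big|\sim\frac{(1+g)^2}{4g}\,\varepsilon,\qquad \delta_1\sim\frac{(1+g)^2}{2g}\,\varepsilon^2 ,
\]
and the ratio of the bias to $(\delta_1/2)^{1/2}$ tends to $(1+g)/(2g^{1/2})\ge g^{1/2}/2$.

\paragraph{Unbounded manifolds.} Condition \eqref{Wp} holds for Gaussian transitions $\mathcal N(F_n(x'),\Omega_n)$ whenever $\M_n$ is a product of affine subspaces and spheres, although \eqref{W} may fail there. Indeed, the density is positive and at most $Ce^{-c|x-F_n(x')|^2}$. This bound factorizes over the pieces, and its integral on each piece is bounded uniformly in the center. The argument of \citep{bdj} can also be adapted to \eqref{Wp}, but it then gives $\widehat g_{p,n}$ without the square root.

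\section{Variance Analysis in the Linear Gaussian Model}\label{sec:var}

The longest proof in \citep{bdj} concerns two light filters with time steps $\Delta_l:=2^{-l}$ and $\Delta_{l-1}$ and common random inputs. Fix a horizon $n$ and some $\beta>0$, and consider the following model.
\begingroup\tagsleft
\begin{gather}
\parbox{0.86\textwidth}{The law $\pi_0$ is Gaussian, and $\M_p=\{x:A_px=y_p\}$, where $A_p$ has orthonormal rows. The transition at level $l$ is $\mathcal N(F^{[l]}x',\Omega^{[l]})$. The matrices $F^{[l]}$, $\Omega^{[l]}$ and $(\Omega^{[l]})^{-1}$ are bounded in $l$, and $\|F^{[l]}-F^{[l-1]}\|+\|\Omega^{[l]}-\Omega^{[l-1]}\|\le c_F\Delta_l^{\beta/2}$.}\label{LG}\tag{LG}
\end{gather}\endgroup

\paragraph{The moves.} We recall the one-component filter of \citep{bdj}, omitting $p$ and $l$. Let the columns of $V$ be an orthonormal basis of $\ker A$, and put $\Lambda:=V^\T\Omega^{-1}V$, $a:=\Omega A^\T(A\Omega A^\T)^{-1}y$ and
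\[
  \tilde m(x):=\Lambda^{-1/2}V^\T\Omega^{-1}(Fx-a),\qquad \psi(x):=\tfrac12\big|(A\Omega A^\T)^{-1/2}(AFx-y)\big|^2 .
\]
The weight $w$ is proportional to $e^{-\psi}$. The fitted potential is the density $\mathcal N(\cdot\,;Sh,S)$. Its natural parameter $\theta=(h,H)$, with $H:=S^{-1}$, lies in the compact convex set
\[
  \Theta:=\{|h|\le R,\ s_+^{-1}I\preceq H\preceq s_-^{-1}I\},
\]
and we use the Euclidean norm $|\theta|^2:=|h|^2+|H|_F^2$. With a standard Gaussian vector $\xi$, a particle moves from $x$ to
\[
  T(x,\theta,\xi):=a+V\Lambda^{-1/2}\big\{S(h+\tilde m(x))+S^{1/2}\xi\big\}.
\]
The transported particles $X_p^{[l],i}$, $i\le N$, start from $\pi_0$ and follow these maps with the fitted parameters $\theta_p^{[l]}$.

\paragraph{The fits.} Given a cloud $x_1,\dots,x_{\Nf}$, let $z_{ij}:=\tilde m(x_i)+\xi_{ij}$, $j\le M$, with new standard Gaussian vectors $\xi_{ij}$, and let $W_i\propto e^{-\psi(x_i)}$ have sum one. The light bridge loss is
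\[
  \frac1{\Nf}\sum_i\Big\{\tilde m(x_i)^\T Sh+\tfrac12\tilde m(x_i)^\T S\tilde m(x_i)\Big\}-\frac1M\sum_{i,j}W_i\log\mathcal N(z_{ij};Sh,S).
\]
Expanding the Gaussian density shows that, up to an additive constant, it equals
\[
  \mathcal L(\theta):=\frac1{\Nf}\sum_i\mathsf A\big(h+\tilde m(x_i),H\big)-\Big\langle\theta,\sum_iW_i\tau_i\Big\rangle,\qquad
  \tau_i:=\frac1M\sum_j\big(z_{ij},-\tfrac12z_{ij}z_{ij}^\T\big),
\]
where $\mathsf A(v,H):=\frac12v^\T H^{-1}v-\frac12\log\det H$. With $\Pi_\Theta$ the projection on $\Theta$ and $C_\Theta:=2s_++s_+^2/2$, the descent map used in \citep[App.~D.4]{bdj} is
\[
  \Psi(\theta):=\Pi_\Theta\Big(\theta-\frac{\nabla\mathcal L(\theta)}{\mathsf L}\Big),\qquad
  \mathsf L:=C_\Theta\Big\{1+2s_+^2\Big(R^2+\frac1{\Nf}\sum_i|\tilde m(x_i)|^2\Big)\Big\}.
\]
\begingroup\tagsleft
\begin{gather}
\parbox{0.86\textwidth}{The parameter $\theta_p^{[l]}$ results from $\bar k$ iterations of $\Psi$. Its cloud consists of $\Nf\ge1$ particles drawn from $\pi_0$ and carried to time $p-1$ with $\theta_1^{[l]},\dots,\theta_{p-1}^{[l]}$. These may be new particles or the transported ones. The two levels share all random inputs and the starting point in $\Theta$ of each descent.}\label{FG}\tag{FG}
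\end{gather}\endgroup

\begin{proposition}\label{prop:var}
Assume \eqref{LG} and \eqref{FG}. For each $q\ge1$ there is a constant $C_q$, independent of $l$, $N$, $\Nf$ and $\bar k$, such that, for $l\ge1$, $1\le p\le n$ and $i\le N$,
\[
  \E\big|X_{p-1}^{[l],i}\big|^q\le C_q,\qquad
  \E\big|\theta_p^{[l]}-\theta_p^{[l-1]}\big|^q+\E\big|X_p^{[l],i}-X_p^{[l-1],i}\big|^q\le C_q\,\Delta_l^{q\beta/2}.
\]
Consequently, if $\varphi$ is Lipschitz,
\[
  \mathrm{Var}\Big(\frac1N\sum_{i=1}^N\big\{\varphi(X_n^{[l],i})-\varphi(X_n^{[l-1],i})\big\}\Big)\le C_2\,\|\varphi\|_{\mathrm{Lip}}^2\,\Delta_l^\beta .
\]
\end{proposition}

Appendix~\ref{app:proof} contains the proof. Its first display gives condition (S1) of \citep{bdj}, and the case $q=4$ above is condition (S2), so that \citep[Prop.~4.4]{bdj} is recovered in full. That result also assumes stable dynamics, a restriction on $s_+$, and a fresh cloud of size at least proportional to $n$. These serve to bound inverse moments of the mean weight, which enter an induction over varying H\"older exponents. We only need the logarithm of the mean weight, and the induction becomes a pathwise product.

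\section{Discussion}\label{sec:disc}

Both proofs become shorter when the weights are kept inside a convexity inequality. For the bias, this removes the separate stability estimate for the filter. For the gap between levels, it removes the inverse moments of the weights. Some limits of \citep{bdj} remain. Theorem~\ref{theo:bias} concerns population laws with the fits given, and it is uniform in time only if the filter forgets its past. Proposition~\ref{prop:var} has no factor $N^{-1}$ and does not treat mixtures or fits by Adam. We have not revisited the lower bound of \citep[\S4.3]{bdj} for maximally coupled resampling.

\appendix
\section*{Appendix}

\section{\texorpdfstring{Proof of Proposition~\ref{prop:var}}{Proof of Proposition 3.1}}\label{app:proof}

The constants $C,c>0$ depend only on the model, $n$, $M$ and $\Theta$. For a quantity $Z$ defined at both levels, write $\partial Z:=Z^{[l]}-Z^{[l-1]}$; a bound without a superscript holds at both levels. Put $e_0:=\Delta_l^{\beta/2}$ and $e_p:=e_{p-1}+|\partial\theta_p|$. The contraction step below follows \citep[App.~D.4]{bdj}. The use of Jensen's inequality for the mean weight also appears there and in \citep{sprungk}. The saving comes from \eqref{eq:weighted}.

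\begin{proof}
\emph{Particles.} The map $T$ is affine in $(x,\xi)$, $\tilde m$ is affine and $\psi$ is quadratic. Their coefficients are smooth in $(F,\Omega,\theta)$ on a compact convex set, hence bounded and Lipschitz. Thus $|T(x,\theta,\xi)|\le C(1+|x|+|\xi|)$ and
\begin{equation}\label{eq:S1}
  \big|T^{[l]}(x,\theta,\xi)-T^{[l-1]}(x',\theta',\xi)\big|\le C|x-x'|+C(1+|x|+|\xi|)\big(|\theta-\theta'|+e_0\big).
\end{equation}
Collect the inputs of one particle in a standard Gaussian vector $\zeta$: those of its initial position, of its moves and, for a fitting particle, of its $M$ fitting points. Iterating the two bounds gives, for every realization,
\begin{equation}\label{eq:path}
  |X_p|\le C(1+|\zeta|),\qquad|\partial X_p|\le C(1+|\zeta|)\,e_p,\qquad 0\le p\le n .
\end{equation}
By the Cauchy--Schwarz inequality, the moment bounds follow once all the moments of $e_n/e_0$ are bounded.

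\emph{Gradients.} Fix $p$, let $\zeta_i$ be the inputs of the $i$-th fitting particle, and put
\[
  \chi_i:=4+|\zeta_i|^2,\qquad \Gamma=\Gamma_p:=\log\Big(\frac1{\Nf}\sum_ie^{\chi_i/4}\Big)\ge1 .
\]
Then $\E e^{\Gamma}=\E e^{\chi_1/4}\le C$, and $\Nf^{-1}\sum_i\chi_i\le4\Gamma$ by Jensen's inequality. Let $Z_i$ be any of $\psi_i:=\psi(x_i)$, $\tau_i$, $|\tilde m(x_i)|^2$ and $\nabla_\theta\mathsf A(h+\tilde m(x_i),H)$. It is a polynomial of degree at most two in $x_i$ and the $\xi_{ij}$, with coefficients bounded and Lipschitz in $(F,\Omega)$, uniformly in $\theta\in\Theta$. By \eqref{eq:path},
\begin{equation}\label{eq:terms}
  |Z_i|\le C\chi_i,\qquad|\partial Z_i|\le C\chi_i\,e_{p-1}.
\end{equation}
Interpolate $(\psi_i,\tau_i)$ linearly from level $l-1$ to level $l$, keeping $W_i\propto e^{-\psi_i}$. Along the segment, $0\le\psi_i\le C\chi_i$ and $|\tau_i|\le C\chi_i$. Jensen's inequality gives $\Nf^{-1}\sum_ie^{-\psi_i}\ge e^{-C\Gamma}$, whence $\sum_iW_ie^{\chi_i/4}\le e^{(C+1)\Gamma}$. Since $\log^2$ is increasing and concave on $[e,\infty[$,
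\begin{equation}\label{eq:weighted}
  \sum_iW_i\chi_i^2\le16\log^2\Big(\sum_iW_ie^{\chi_i/4}\Big)\le C\Gamma^2 .
\end{equation}
The derivative of $\sum_iW_i\tau_i$ along the segment is $\sum_iW_i\,\partial\tau_i-\mathrm{Cov}_W(\partial\psi,\tau)$, of norm at most $C\Gamma^2e_{p-1}$ by \eqref{eq:terms} and \eqref{eq:weighted}. The unweighted averages are bounded by \eqref{eq:terms} alone. Therefore, on $\Theta$,
\[
  |\nabla\mathcal L|\le C\Gamma^2,\qquad|\partial\nabla\mathcal L|\le C\Gamma^2e_{p-1},\qquad C_\Theta\le\mathsf L\le C\Gamma,\qquad|\partial\mathsf L|\le C\Gamma e_{p-1}.
\]
As $\Pi_\Theta$ is $1$-Lipschitz, it follows that $\sup_\Theta|\partial\Psi|\le C\Gamma^3e_{p-1}$.

\emph{Contraction.} Let $\bar z_i:=S(h+\tilde m(x_i))$. The second derivative of $\mathsf A(h+\tilde m(x_i),H)$ in a unit direction $(b,B)$, with $B$ symmetric, is
\[
  (b-B\bar z_i)^\T S(b-B\bar z_i)+\tfrac12\operatorname{tr}(SBSB).
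\]
It is at most $C_\Theta(1+|\bar z_i|^2)$. It is at least $c/(1+|\bar z_i|^2)$, because
\[
  1=|b|^2+|B|_F^2\le2(1+|\bar z_i|^2)\big(|b-B\bar z_i|^2+|B|_F^2\big).
\]
The mean of $1+|\bar z_i|^2$ over $i$ is at most $\mathsf L/C_\Theta$. Averaging, with the convexity of $s\mapsto1/s$ for the lower bound, gives $(c/\mathsf L)I\preceq\nabla^2\mathcal L\preceq\mathsf LI$ on the convex set $\Theta$. Hence $\Psi$ is Lipschitz with constant $1-c/\mathsf L^2$. The two descents start together, and each iteration multiplies their distance by at most this constant, taken at level $l$, and adds at most $\sup_\Theta|\partial\Psi|$. Summing the geometric series,
\[
  |\partial\theta_p|\le c^{-1}\big(\mathsf L^{[l]}\big)^2\sup_\Theta|\partial\Psi|\le C\,\Gamma_p^5\,e_{p-1}.
\]

\emph{Conclusion.} We have shown that $e_n/e_0\le C\prod_{p\le n}\Gamma_p^5\le C\sum_{p\le n}\Gamma_p^{5n}$. Every moment of the right side is bounded, since $\E e^{\Gamma_p}\le C$. The variance bound follows from the case $q=2$, by bounding the variance by the second moment and the square of an average by the average of the squares.
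\end{proof}

\end{document}
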